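# Dual Problems of Lagrange in Collapsing Tubes

Claude

*Autonomous unpublished manuscript*

## Introduction.

Rockafellar's duality theory for arcs of bounded variation allows both the state and the costate to be confined to continuously moving convex sets with nonempty interior. We ask what becomes of the optimal value when the two sets shrink to points, moving along paths too rough for a Stieltjes integral. The Hamiltonian is taken to vanish on the constraint sets. For a scalar state and periodic data, the value is shown to equal the integral over the plane of an explicit winding number. In any dimension, if the paths form a continuous semimartingale and the sets shrink homothetically at comparable rates, the value converges in probability to the Stratonovich integral plus a correction. For a scalar state and nonsingular covariance, the correction is found in closed form from the logarithm of a cross-ratio. For independent standard Brownian paths it is an integral of the fourth power of Jacobi's theta function.

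## 1. Lagrange Problems with Two Thin Constraints.

Let $X(t)$ and $P(t)$, $0\le t\le T$, be compact convex sets in $R^n$ with nonempty interior, depending continuously on $t$. Write $h_C$ for the support function of a set $C$, and $\psi_C$ for the function equal to $0$ on $C$ and $+\infty$ elsewhere. The Lagrangians

$$L(t,x,v)=h_{P(t)}(v)+\psi_{X(t)}(x),\qquad M(t,p,y)=h_{X(t)}(y)+\psi_{P(t)}(p)\tag{1.1}$$

are dual to each other in the sense of Rockafellar [1]. Their Hamiltonian vanishes on $X(t)\times P(t)$, so they express nothing but the two state constraints. On the space $\mathcal B$ of arcs of bounded variation, the functional associated with $L$ is

$$J_L(x)=\int_{[0,T]}h_{P(t)}(dx)\quad\text{if }x(t)\in X(t)\text{ a.e.},$$

and $+\infty$ otherwise. Jumps at the ends are allowed, with $x(0-)=x(0)$ and $x(T+)=x(T)$. Let $f_L^{\mathcal B}(x_0,x_1)$ be the infimum of $J_L$ over arcs from $x_0$ to $x_1$. Let $f_L$ agree with it on $X(0)\times X(T)$ and be $+\infty$ elsewhere. Define $J_M$ and $f_M$ in the same way.

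Conditions $(S_1)$–$(S_3)$ of [1] hold, and the interior of each tube contains a polygonal arc. Theorems 2, 3 and 3′ of [1] therefore give the following facts. Both problems have minimizers in $\mathcal B$ for all endpoints, and

$$f_M(p_0,p_1)=\sup_{x_0,x_1}\{x_1\cdot p_1-x_0\cdot p_0-f_L^{\mathcal B}(x_0,x_1)\}.\tag{1.2}$$

If $x$ and $p$ are minimizers and

$$f_L(x(0),x(T))+f_M(p(0),p(T))=x(T)\cdot p(T)-x(0)\cdot p(0),$$

then they satisfy the extended Hamiltonian condition. Here this means that $x(t\pm)\in X(t)$ and $p(t\pm)\in P(t)$ for all $t$, and

$$\begin{aligned}&dx/|dx|\text{ is normal to }P(t)\text{ at both }p(t\pm),\quad |dx|\text{-a.e.},\\&dp/|dp|\text{ is normal to }X(t)\text{ at both }x(t\pm),\quad |dp|\text{-a.e.}\end{aligned}\tag{1.3}$$

Now fix compact convex neighborhoods $A,B$ of the origin, take continuous paths $w,q$, and put

$$X(t)=w(t)+\varepsilon A,\qquad P(t)=q(t)+\delta B,\qquad I(w,q;\varepsilon,\delta)=f_L(w(0),w(T)).\tag{1.4}$$

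If $\varepsilon=\delta=0$ and the paths have bounded variation, then $I=\int q\cdot dw$, and duality reduces to integration by parts. For $\varepsilon,\delta>0$ the number $I$ is finite for all continuous paths. The symmetric theory of [1] thus supplies a regularization of the Stieltjes integral. Our question, which does not seem to have been raised, is what this regularization computes.

In §3 the scalar periodic problem is solved exactly. In §4 we prove that if $Z=(q,w)$ is a continuous semimartingale and $\varepsilon,\delta\to0$ with $\delta/\varepsilon\to\rho\in(0,\infty)$, then

$$I\longrightarrow\int_0^Tq\circ dw+\int_0^T\kappa(d\langle Z\rangle,\rho)\quad\text{in probability},\tag{1.5}$$

for a deterministic function $\kappa$ depending on $A$ and $B$. In §5 we evaluate $\kappa$ for $n=1$ and $A=B=[-1,1]$. When $w$ and $q$ are independent standard Brownian motions, the result is that almost surely

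$$I\longrightarrow\int_0^Tq\,dw+\frac T2\int_1^\rho\vartheta(r)^4\,dr,\qquad \vartheta(r)=\sum_{j\in\mathbb Z}e^{-\pi j^2r}.\tag{1.6}$$

Little is lost by taking the Hamiltonian to be zero. Let $H_0(t,x,p)$ be finite, continuous, concave in $x$ and convex in $p$. Replacing $h_{P(t)}(v)$ in (1.1) by $\max_{p\in P(t)}\{p\cdot v-H_0(t,x,p)\}$ changes the value by $-\int_0^T H_0(t,w,q)\,dt+o(1)$, by uniform continuity.

The duality theory was extended by Pennanen and Perkkiö [2], who weaken the continuity of the constraints but keep an interiority assumption. The closest earlier results concern a single moving tube. When $n=1$ and $q$ is constant, our problem is, apart from the endpoint conditions, that of the truncated variation of $w$. Łochowski [3] expressed this as an integral of crossing numbers, and Łochowski and Miłoś [4] showed that after rescaling it converges almost surely to the quadratic variation of a continuous semimartingale. Truncated variation is applied to Young's integral in [5]. With two moving tubes the constraints interact, and (1.6) is not a sum of one-sided contributions.

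Several ideas come from elsewhere. Near-additivity was combined with Gaussian concentration by Lifshits and Setterqvist [6] in their study of the taut string. It is well known that approximation schemes can add a drift to the Stratonovich integral [7]. Werner [8] and Sauzedde [9] recover Lévy's area from other regularizations of the winding number. The flux integral in §5 is the Brownian excursion measure between two boundary arcs [10].

## 2. Elementary Properties of the Optimal Value.

Write $I_{s,t}$ for the value (1.4) on a subinterval $[s,t]$. It is the minimum of

$$\int q\cdot dx+\delta\int h_B(dx)\tag{2.1}$$

over arcs with $x-w\in\varepsilon A$ which agree with $w$ at both ends. It is unchanged by an increasing homeomorphism of the time interval, and it vanishes for constant paths. Put $|A|=\max_{a\in A}|a|$ and $c_0=2|A||B|$.

**Proposition 1.**

*(a) $I$ is nonincreasing in $\varepsilon$ and nondecreasing in $\delta$. It is positively homogeneous and subadditive in $(w,\varepsilon)$, and positively homogeneous and superadditive in $(q,\delta)$.*

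*(b) For $r<s<t$ one has $0\le I_{r,s}+I_{s,t}-I_{r,t}\le c_0\varepsilon\delta$.*

*(c) Let $0=t_0<\dots<t_N=T$, and suppose $w(t_i)-w(t)\in\varepsilon A$ and $q(t_i)-q(t)\in\delta B$ for $t_i\le t\le t_{i+1}$. Then*

$$\Big|I-\sum_i q(t_i)\cdot\big(w(t_{i+1})-w(t_i)\big)\Big|\le Nc_0\varepsilon\delta.$$

*(d) If $w_1,q_1$ are continuous and of bounded variation, then*

$$\Big|I(w+w_1,q+q_1)-I(w,q)-\int(q+q_1)\cdot dw_1-\int q_1\cdot dw\Big|\le\delta|B|\operatorname{Var}w_1+\varepsilon|A|\operatorname{Var}q_1,$$

*the last integral being defined by parts.*

**Proof.** (a) Monotonicity and homogeneity are clear. Admissible arcs for two pairs $(w,\varepsilon)$ can be added, and (2.1) is subadditive in $x$. Also (2.1) is linear in $(q,\delta)$.

(b) The first inequality follows by concatenating arcs. For the second, split an arc on $[r,t]$ by letting it jump from $x(s-)$ to $w(s)$ and then to $x(s+)$. The first term of (2.1) is unchanged, and the second grows by at most $c_0\varepsilon\delta$.

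(c) On the $i$th interval $q(t_i)\in P(t)$, so every admissible arc costs at least $q(t_i)\cdot(w(t_{i+1})-w(t_i))$. The arc which rests at $w(t_i)$ and jumps at the end is admissible and costs at most $c_0\varepsilon\delta$ more. Now apply (b).

(d) The map $x\mapsto x+w_1$ is a bijection between the two classes of admissible arcs. It changes the second term of (2.1) by at most $\delta|B|\operatorname{Var}w_1$. Since $x=w$ at both ends,

$$\int q_1\cdot dx=\int q_1\cdot dw-\int(x-w)\cdot dq_1,$$

and the last integral is at most $\varepsilon|A|\operatorname{Var}q_1$ in absolute value. ∎

By (a) and (c), $I$ is convex in $w$, concave in $q$, and locally bounded in the uniform norm. It is therefore continuous in $(w,q)$.

Part (c) also settles the regular case. If $w,q$ are Hölder of exponent $\alpha>1/2$ and $\delta$ is comparable to $\varepsilon$, one can take a uniform partition with $N$ of order $\varepsilon^{-1/\alpha}$. Then $I$ converges to Young's integral. At $\alpha=1/2$ this error bound no longer tends to zero.

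## 3. Extremal Loops and Winding Numbers.

In this section $n=1$, and the widths may vary:

$$X(t)=[w(t)-\varepsilon(t),\,w(t)+\varepsilon(t)],\qquad P(t)=[q(t)-\delta(t),\,q(t)+\delta(t)].$$

The four functions are continuous, $\varepsilon$ and $\delta$ are positive, and each has the same value at $0$ and $T$. We study the periodic value

$$I^\circ=\inf_\xi f_L^{\mathcal B}(\xi,\xi).$$

For constant widths, the splitting argument in Proposition 1(b) gives

$$0\le I-I^\circ\le2\varepsilon\delta.\tag{3.1}$$

**Proposition 2.** *There are arcs $x,p\in\mathcal B$ with $x(0)=x(T)$ and $p(0)=p(T)$ which satisfy the extended Hamiltonian condition and $J_L(x)=I^\circ$.*

**Proof.** The function $f_L^{\mathcal B}$ is finite and convex on $R^2$. Replacing the common endpoint of a closed arc of finite cost by $x(0+)\in X(0)$ merges two jumps and does not increase $J_L$. The infimum $I^\circ$ is therefore attained at some $\xi\in X(0)$. By the chain rule, $f_L^{\mathcal B}$ has a subgradient of the form $(-p_0,p_0)$ at $(\xi,\xi)$. Then (1.2) gives $f_M(p_0,p_0)=-f_L(\xi,\xi)$. Take minimizers for these two endpoint pairs. ∎

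Fix such arcs. By (1.3) they never jump at the same time. Fill in each jump with a segment, inserting a corresponding pause in the data. This produces a continuous rectifiable loop $\Gamma=(p,x)$, with $p$ drawn horizontally and $x$ vertically. Condition (1.3) shows that

$$I^\circ=\oint_\Gamma p\,dx,\tag{3.2}$$

and that on any parameter interval

$$\begin{aligned}&x\text{ is nonincreasing if }p<\max P,&&\text{nondecreasing if }p>\min P;\\&p\text{ is nonincreasing if }x<\max X,&&\text{nondecreasing if }x>\min X.\end{aligned}\tag{3.3}$$

We next define an integer using the data alone. For $z=(b,a)\in R^2$, consider the loop

$$\gamma_z(t)=\Big(\frac{q(t)-b}{\delta(t)},\ \frac{w(t)-a}{\varepsilon(t)}\Big),\qquad t\in R/T\mathbb Z .$$

A *passage* is a maximal open time interval during which $\gamma_z$ lies in the square $(-1,1)^2$. It is a *vertical crossing* if it joins the bottom and top sides, in either order, and a *horizontal crossing* if it joins the left and right sides. By uniform continuity there are finitely many crossings.

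For almost every $z$, no crossing has an end at a corner. Indeed, for fixed $a$ there are only finitely many intervals in which the second coordinate traverses $(-1,1)$, and each excludes at most four values of $b$. The horizontal case is the same.

For such $z$, replace each passage by a detour along the boundary of the square:

- counterclockwise, for a vertical crossing;
- clockwise, for a horizontal crossing;
- along the shorter arc, for every other passage.

The new loop is continuous, since a detour of the last kind has length at most $\sqrt2$ times the distance between its ends. Let $\nu(z)$ be its winding number about the origin. If $\gamma_z$ never leaves the open square, put $\nu(z)=0$.

**Theorem 1.** *For the scalar periodic problem above, $\nu(z)$ equals the winding number of $\Gamma$ about $z$ for almost every $z$. The function $\nu$ is integrable, and*

$$I^\circ=\int_{R^2}\nu(z)\,dz.\tag{3.4}$$

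**Proof.** The second assertion follows from the first, (3.2), and Green's formula for rectifiable loops.

Besides the null set already excluded, discard the points of $\Gamma$. Discard also the countably many lines on which $a$ or $b$ is a value taken by $x$ or $p$, respectively, throughout a nondegenerate parameter interval. Translate a remaining point $z$ to the origin, and number the open quadrants $Q_1,\dots,Q_4$ counterclockwise.

Associate with each side of the square the closed coordinate half-plane containing it. If $\gamma_z(t)$ lies on or beyond a side, then $\Gamma(t)$ lies in the associated half-plane. For instance, $q\ge\delta$ implies $p\ge0$. Thus, outside the passages, the segment from $\gamma_z(t)$ to $\Gamma(t)$ misses the origin.

During a passage $(g,d)$, the origin is interior to both $X$ and $P$. By (3.3), $x$ can then move only in the direction of the sign of $p$, and $p$ only in the direction of the sign of $x$. This has two consequences on $[g,d]$:

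(i) if $\Gamma$ visits $Q_1$ or $Q_3$, it remains in that quadrant up to time $d$;

(ii) if $\Gamma$ visits $Q_2$ or $Q_4$, it has been in that quadrant since time $g$.

Form a closed curve from $\Gamma|_{[g,d]}$, the detour, and the two segments joining their ends. We claim that it omits a ray from the origin, and so has winding number zero.

Suppose first that the passage joins equal or adjacent sides. Some open quadrant is disjoint from both associated half-planes. The detour and the segments miss this quadrant. So does $\Gamma$, for otherwise (i) or (ii) would put one of its ends there.

Suppose next that the passage runs from bottom to top, so that $x(g)\le0\le x(d)$. Then $\Gamma$ misses $Q_3$ by (i) and $Q_2$ by (ii). If it met the negative horizontal axis, $x$ would vanish on a nondegenerate interval, which has been excluded. Hence $\Gamma$ misses that ray, and so do the two segments. The counterclockwise detour passes along the right side and misses it too.

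The other crossings are treated in the same way:

| crossing | quadrants missed by $\Gamma$ | side used by the detour |
|---|---|---|
| top to bottom | $Q_1,Q_4$ | left |
| left to right | $Q_3,Q_4$ | top |
| right to left | $Q_1,Q_2$ | bottom |

This proves the claim.

Start both loops at a time outside the passages, and choose continuous arguments for $\Gamma$ and the detoured loop. Outside the passages their difference is never an odd multiple of $\pi$. The nearest multiple of $2\pi$ is therefore locally constant on that closed set of times. By the claim, it is the same at the two ends of each passage. Extended over the passages by these values, it is locally constant on the whole parameter interval, hence constant. The two winding numbers agree.

Finally, if $\gamma_z$ never leaves the open square, (i) shows that $\Gamma$ either stays in $Q_1$ or misses it. Its winding number is then zero. ∎

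**Corollary 1.** *Let $\bar I^\circ$ be the periodic value for the data run backwards in time. Let $N_v(z)$ and $N_h(z)$ count the vertical and horizontal crossings. Then*

$$I^\circ+\bar I^\circ=\int_{R^2}\big(N_v(z)-N_h(z)\big)\,dz.\tag{3.5}$$

**Proof.** Add the two winding numbers. The contributions cancel except at crossings. The two detours for a vertical crossing together make one counterclockwise turn, and those for a horizontal crossing make one clockwise turn. ∎

For constant $q$, $\varepsilon$ and $\delta$, Theorem 1 reduces to the periodic form of the crossing formula of [3].

## 4. Passage to the Limit.

We return to (1.4), with $n$ arbitrary. For a continuous semimartingale $Z=(q,w)$, put

$$S=\int_0^Tq\circ dw=\int_0^Tq\cdot dw+\tfrac12\sum_i\langle q^i,w^i\rangle_T,\qquad D=I-S.$$

We write $D(Z;\varepsilon,\delta)$ or $D(w,q;\varepsilon,\delta)$ as convenient. Since $S$ is bilinear and additive in time, parts (a) and (b) of Proposition 1 hold almost surely for $D$. Part (d) becomes

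$$|D(w+w_1,q+q_1)-D(w,q)|\le\delta|B|\operatorname{Var}w_1+\varepsilon|A|\operatorname{Var}q_1\tag{4.1}$$

for adapted $w_1,q_1$. For a square-integrable martingale write $\|w\|^2=E|w(T)-w(0)|^2$.

**Proposition 3.** *If $Z$ is a continuous square-integrable martingale, then*

$$E|D|\le C\Big(\frac\delta\varepsilon\|w\|^2+\frac\varepsilon\delta\|q\|^2+\varepsilon\delta\Big),$$

*where $C$ depends only on $A$ and $B$.*

**Proof.** Let $A$ and $B$ contain the ball of radius $r$ about the origin. Let $t_{i+1}$ be the first time after $t_i$ at which $w$ has moved by $r\varepsilon$ or $q$ by $r\delta$, or $T$ if there is none. Orthogonality of increments shows that the number $N$ of intervals satisfies

$$EN\le1+\frac{\|w\|^2}{r^2\varepsilon^2}+\frac{\|q\|^2}{r^2\delta^2}.$$

Apply Proposition 1(c). The Riemann sum there differs from the Itô integral by at most $r\delta\|w\|$ in $L^2$. The Itô integral differs from $S$ by at most $\frac12\|q\|\|w\|$ in $L^1$. Both errors are of the stated order, by the arithmetic-geometric mean inequality. ∎

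**Theorem 2.** *For each positive semidefinite $2n\times2n$ matrix $\Sigma$ and each $\rho>0$, there is a number $\kappa(\Sigma,\rho)$ with the following properties. If $Z$ is a Brownian motion with covariance $\Sigma$, then*

$$0\le ED-T\kappa(\Sigma,\delta/\varepsilon)\le c_0\varepsilon\delta,\tag{4.2}$$

$$\Pr\big(|D-ED|>r\Lambda\big)\le2e^{-r^2/2}\quad(r>0),\qquad\Lambda=(\varepsilon|A|+\delta|B|)\sqrt{T\|\Sigma\|}.\tag{4.3}$$

*Almost surely, for every $\rho\in(0,\infty)$, one has $D\to T\kappa(\Sigma,\rho)$ as $\varepsilon,\delta\to0$ with $\delta/\varepsilon\to\rho$. The function $\kappa$ is positively homogeneous in $\Sigma$, and concave and nondecreasing in $\rho$.*

**Proof.** Put $e(t)=ED_{0,t}(Z;1,\rho)$. Propositions 1(b) and 3 give

$$0\le e(s)+e(t)-e(s+t)\le c_0\rho,$$

and show that $e$ is locally bounded. Thus $e$ is subadditive and $e-c_0\rho$ is superadditive. The limit $\kappa=\lim_{t\to\infty}e(t)/t$ exists and satisfies $0\le e(t)-\kappa t\le c_0\rho$. By Brownian scaling, $ED=\varepsilon^2e(T/\varepsilon^2)$ with $\rho=\delta/\varepsilon$, which proves (4.2).

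Homogeneity follows by a linear change of time, and the properties in $\rho$ follow from Proposition 1(a). Proposition 3 shows also that $\kappa$ is bounded when $\Sigma$, $\rho$ and $1/\rho$ are. By concavity, it is locally Lipschitz in $\rho$, uniformly for bounded $\Sigma$.

Write $Z=\Sigma^{1/2}W$ with $W$ standard. By (4.1), a shift of $W$ by a fixed Cameron–Martin function $\varphi$ changes $D$ almost surely by at most $\Lambda\|\dot\varphi\|_{L^2}$. Expand $W$ in an orthonormal basis of the Cameron–Martin space. Let $D_k$ be the conditional expectation of $D$ given the first $k$ coefficients. It inherits the bound on shifts, and hence has a $\Lambda$-Lipschitz version on $R^k$. The Gaussian concentration inequality [11] is exactly (4.3) for such a function. Since $D_k\to D$ almost surely, (4.3) holds for $D$.

The Borel–Cantelli lemma now gives $D(Z;1/j,\rho/j)\to T\kappa(\Sigma,\rho)$ almost surely, for all rational $\rho>0$. Suppose $\delta/\varepsilon\to\rho$, and choose positive rationals $\rho'<\rho<\rho''$. For $1/(j+1)\le\varepsilon\le1/j$, monotonicity gives eventually

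$$D\Big(Z;\frac1j,\frac{\rho'}j\Big)\le D(Z;\varepsilon,\delta)\le D\Big(Z;\frac1{j+1},\frac{\rho''}{j+1}\Big).$$

Continuity of $\kappa$ in $\rho$ finishes the proof. ∎

For a continuous semimartingale, write $d\langle Z\rangle=\Sigma_t\,d\mu(t)$ with a scalar measure $\mu$. The last term in (1.5) means $\int\kappa(\Sigma_t,\rho)\,d\mu(t)$. By homogeneity it does not depend on the choice of $\mu$.

**Theorem 3.** *The function $\kappa$ is continuous. For every continuous semimartingale $Z=(q,w)$ in $R^{2n}$, the convergence (1.5) holds in probability as $\varepsilon,\delta\to0$ with $\delta/\varepsilon\to\rho\in(0,\infty)$.*

**Proof.** We first compare two continuous square-integrable martingales $Z$ and $Z'=(q',w')$ with $\|Z-Z'\|\le\eta\le1/2$. Put $\varepsilon_\pm=(1\pm\eta)\varepsilon$ and $\delta_\pm=(1\pm\eta)\delta$. Proposition 1(a) gives

$$\begin{aligned}D(w,q;\varepsilon,\delta)&\le D(w',q;\varepsilon_-,\delta)+D(w-w',q;\eta\varepsilon,\delta),\\ D(w',q;\varepsilon_-,\delta)&\le D(w',q';\varepsilon_-,\delta_+)-D(w',q'-q;\varepsilon_-,\eta\delta),\end{aligned}$$

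and similarly

$$\begin{aligned}D(w,q;\varepsilon,\delta)&\ge D(w',q;\varepsilon_+,\delta)-D(w'-w,q;\eta\varepsilon,\delta),\\ D(w',q;\varepsilon_+,\delta)&\ge D(w',q';\varepsilon_+,\delta_-)+D(w',q-q';\varepsilon_+,\eta\delta).\end{aligned}$$

Estimate the last term on each line by Proposition 3. This yields

$$D(Z';\varepsilon_+,\delta_-)-\mathcal R\le D(Z;\varepsilon,\delta)\le D(Z';\varepsilon_-,\delta_+)+\mathcal R,\qquad E\mathcal R\le C(\eta+\varepsilon\delta),\tag{4.4}$$

where $\mathcal R\ge0$. The constant is uniform as long as $\|Z\|$, $\delta/\varepsilon$ and $\varepsilon/\delta$ stay bounded.

Apply this with $T=1$ to $Z=\sigma W$ and $Z'=\sigma'W$, for constant matrices $\sigma,\sigma'$. Take expectations and use (4.2) and the Lipschitz property in $\rho$. It follows that

$$|\kappa(\sigma\sigma^*,\rho)-\kappa(\sigma'\sigma'^*,\rho)|\le C|\sigma-\sigma'|\tag{4.5}$$

on bounded sets of matrices. Hence $\kappa$ is continuous.

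Now let $Z$ be any continuous semimartingale. By (4.1), its initial value and its part of bounded variation may be dropped. By localization, we may assume that $\operatorname{tr}\langle Z\rangle_T$ is bounded.

Use $t+\operatorname{tr}\langle Z\rangle_t$ as the new time, and continue $Z$ as a constant up to a deterministic horizon. By Proposition 1(b), the continuation changes $D$ by at most $c_0\varepsilon\delta$. We may therefore suppose that $d\langle Z\rangle=\Sigma_t\,dt$ with $\operatorname{tr}\Sigma_t\le1$. On an enlarged probability space, $Z=\int\sigma_t\,dW$ with $\sigma_t=\Sigma_t^{1/2}$.

Choose an adapted step process $\sigma'$ on a deterministic partition, taking finitely many values, such that

$$|\sigma'|\le2,\qquad E\int|\sigma-\sigma'|^2dt\le\eta^2.$$

Let $Z'=\int\sigma'\,dW$. On each interval of the partition, the increments of $Z'$ coincide with those of one of finitely many Brownian motions. Theorem 2 and Proposition 1(b) give almost surely

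$$D(Z';\varepsilon_\mp,\delta_\pm)\longrightarrow\int\kappa\Big(\sigma_t'\sigma_t'^*,\ \rho\,\frac{1\pm\eta}{1\mp\eta}\Big)dt.$$

By (4.5) and the Lipschitz property in $\rho$, both limits are within $C\eta$ of $\int\kappa(\Sigma_t,\rho)\,dt$ in $L^1$. Use (4.4) and let $\eta\to0$. ∎

Let $\bar I$ denote the value (1.4) for the paths run backwards in time. If $Z$ is a Brownian motion starting at the origin, then $Z(T-\cdot)-Z(T)$ has the law of $Z$. Adding a constant $c$ to $q$ adds $c\cdot(w(T)-w(0))$ to $I$. Therefore $E\bar I=EI-E[q(T)\cdot w(T)]=EI-2ES$, that is,

$$E(I+\bar I)=2ED.\tag{4.6}$$

**Corollary 2.** *Under the assumptions of Theorem 3, $\frac12(I-\bar I)\to\int_0^Tq\circ dw$ in probability, for all $A$, $B$ and $\rho$.*

**Proof.** Reversing the arcs shows that $\bar I$ is the value (1.4) with $q,B$ replaced by $-q,-B$. Theorem 3 thus applies to $\bar I$, with leading term $-S$. For Brownian motion, (4.6) gives $E(\bar I+S)=ED$, so the correction is again given by $\kappa$. ∎

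## 5. Evaluation of the Correction.

By (3.5) and (4.6), the scalar correction is a difference between two rates of crossing. We compute such a rate first.

**Proposition 4.** *Let $W$ be a standard planar Brownian motion, and let $\Omega$ be an open parallelogram with opposite sides $F,F'$. Let $N_T(z)$ count the intervals $(g,d)\subset[0,T]$ during which $W-z$ stays in $\Omega$ and passes from one of these sides to the other. Then*

$$\lim_{T\to\infty}\frac1T\,E\int_{R^2}N_T(z)\,dz=\int_F\partial_nu\,ds,$$

*where $u$ is the harmonic measure of $F'$ in $\Omega$ and $n$ is the inner normal.*

**Proof.** Choose orthonormal coordinates in which

$$\Omega=\{0<y_1<\ell,\ \ 0<y_2-cy_1<b\},\qquad F\subset\{y_1=0\}.$$

For fixed $z_1$, every crossing occurs in an interval $(g,d)$ in which $W_1-z_1$ traverses $(0,\ell)$. The values of $z_2$ for which such a traversal is a crossing form a set of measure

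$$Y=\Big(b-\operatorname{osc}_{[g,d]}(W_2-cW_1)\Big)_+.\tag{5.1}$$

Group together the values of $z_1$ which are congruent modulo $\ell$. The successive visits of $W_1$ to distinct points of $z_1+\ell\mathbb Z$ form a delayed renewal process with mean step $\ell^2$. Each step ends with exactly one traversal, and every traversal arises in this way. The pairs consisting of the duration of a step and its reward $Y\in[0,b]$ are independent and identically distributed.

By the renewal-reward theorem, the expected reward per unit time tends to $EY/\ell^2$. The convergence is dominated in $z_1$, by comparison with the undelayed process. Integrating over $0\le z_1<\ell$, we find that the required limit is $EY/\ell$.

By the symmetry $W\mapsto-W$, we may compute $EY$ for a traversal from $0$ to $\ell$. Define $Y_\eta$ by (5.1), using only the part of the traversal after it first reaches $y_1=\eta$. Then $Y_\eta\to Y$ boundedly as $\eta\to0$.

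Apply the strong Markov property at the successive arrivals at distance $\eta$ from the starting line. It shows that the retained part is a Brownian motion started on $y_1=\eta$ and conditioned to reach $\ell$ before $0$. That event has probability $\eta/\ell$, so

$$EY_\eta=\frac\ell\eta\int_0^bu(\eta,c\eta+y)\,dy.$$

The maximum principle gives $0\le u\le y_1/\ell$. Moreover $u$ vanishes on $F$ and is smooth up to $F$ away from the corners. Dominated convergence yields $EY/\ell=\int_F\partial_nu\,ds$. ∎

**Theorem 4.** *Let $n=1$ and $A=B=[-1,1]$, and let the covariance matrix $\Sigma$ of $(q,w)$ be nonsingular. Map the parallelogram*

$$\Omega=\Sigma^{-1/2}\big((-\rho,\rho)\times(-1,1)\big)$$

*conformally onto the upper half-plane, so that the sides coming from the bottom and top of the rectangle go to $(0,m)$ and $(1,\infty)$. Then*

$$\kappa(\Sigma,\rho)=\frac{\sqrt{\det\Sigma}}{2\pi}\,\log\frac m{1-m}.\tag{5.2}$$

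**Proof.** Take $\varepsilon=1$, $\delta=\rho$ and $Z=\Sigma^{1/2}W$. Close the path $Z|_{[0,T]}$ by the straight chord from $Z(T)$ to $Z(0)$, and apply Corollary 1 to this loop.

By (3.1) and Proposition 1(b), the left side of (3.5) differs by $O(1)$ from $I+\bar I$ plus the values for the chord in its two directions. By Proposition 1(d), these last two values add up to $O(|Z(T)|)$. Thus (4.2) and (4.6) show that the expectation of the left side is

$$2T\kappa(\Sigma,\rho)+O(1+\sqrt T).$$

On the right side, at most three traversals of a given horizontal strip involve the chord. Each contributes at most $2\rho$ after integration in the horizontal variable, and the strip must lie within the range of $w$. Vertical strips are treated similarly. Discarding the crossings which involve the chord therefore changes the expectation by $O(\sqrt T)$.

Substitute $z=\Sigma^{1/2}z'$ and apply Proposition 4. We obtain

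$$2\kappa(\Sigma,\rho)=\sqrt{\det\Sigma}\,(\Phi_v-\Phi_h),$$

where $\Phi_v$ is the flux between the sides coming from the bottom and top, and $\Phi_h$ is the flux between the other two.

Each flux is the increment of a conjugate harmonic function along a side, so it can be computed in the half-plane. There the harmonic measure of $(1,\infty)$ has normal derivative $1/(\pi(1-\xi))$ at $\xi<1$. That of $(-\infty,0)$ has normal derivative $1/(\pi\xi)$ at $\xi>0$. Consequently

$$\Phi_v=\int_0^m\frac{d\xi}{\pi(1-\xi)}=\frac1\pi\log\frac1{1-m},\qquad\Phi_h=\int_m^1\frac{d\xi}{\pi\xi}=\frac1\pi\log\frac1m.$$

This proves (5.2). ∎

Singular matrices are obtained from (5.2) by continuity. If $\rho^2\Sigma_{ww}=\Sigma_{qq}$, then $\Omega$ is a rhombus, and reflection in a diagonal gives $m=1/2$. Hence for a planar continuous semimartingale with $\langle w\rangle=\langle q\rangle$, tubes of equal width yield exactly the Stratonovich integral, whatever the covariation.

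When $A=B=[-1,1]^n$, the problem splits into $n$ scalar problems, and $\kappa$ is the sum of their corrections. We do not have a closed form for general bodies in dimension $n\ge2$.

**Corollary 3.** *Let $n=1$ and $A=B=[-1,1]$, and let $w,q$ be independent standard Brownian motions. Almost surely, as $\varepsilon,\delta\to0$ with $\delta/\varepsilon\to\rho\in(0,\infty)$, the convergence (1.6) holds, and any optimal arcs $x_{\varepsilon,\delta}$ satisfy*

$$\varepsilon\operatorname{Var}x_{\varepsilon,\delta}\longrightarrow\frac T2\,\vartheta(\rho)^4.\tag{5.3}$$

**Proof.** Here $\Omega$ is a rectangle, and the Schwarz–Christoffel formula gives

$$\rho=\frac{K(m)}{K(1-m)},\qquad K(m)=\int_0^{\pi/2}(1-m\sin^2\phi)^{-1/2}\,d\phi.$$

The classical identities of Jacobi and Legendre [12] state that

$$K(1-m)=\frac\pi2\vartheta(\rho)^2,\qquad\frac{dm}{d\rho}=\frac4\pi\,m(1-m)K(1-m)^2.$$

Differentiating (5.2) therefore gives $\partial\kappa/\partial\rho=\frac12\vartheta(\rho)^4$. Since $\kappa=0$ at $\rho=1$, Theorem 2 yields (1.6).

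An optimal arc for $(\varepsilon,\delta)$ is admissible for $(\varepsilon,\delta\pm\eta\varepsilon)$. By (2.1),

$$I(w,q;\varepsilon,\delta\pm\eta\varepsilon)-I(w,q;\varepsilon,\delta)\le\pm\eta\,\varepsilon\operatorname{Var}x_{\varepsilon,\delta}.$$

Pass to the limit with $0<\eta<\rho$ fixed, divide by $\eta$, and let $\eta\to0$. This gives (5.3). ∎

With $q$ constant, the limit corresponding to (5.3) is $T/2$, by [4]. Thus $\vartheta(\rho)^4$ is exactly the factor by which the motion of the dual constraint lengthens the optimal arc.
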